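\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}

\title{A first-order proof of the boundedness of penalty parameters in smoothed sharp augmented Lagrangian methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Romero, Fern\'andez and Torres introduced two inexact methods based on a smoothing of the sharp augmented Lagrangian and proved that their penalty parameters stay bounded. Their proof rests on a primal--dual error estimate for the Powell--Hestenes--Rockafellar method under the second-order sufficient condition. We give a short proof that uses only the triangle inequality and compactness. It also yields a stronger theorem: the second-order condition, the hypotheses on the multipliers and the rate imposed on the subproblem tolerances all disappear, and the iterates need not converge. In addition, we shorten the proof of finite termination of the exact method.

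\medskip
\noindent\textbf{Keywords} Sharp augmented Lagrangian $\cdot$ Smoothing $\cdot$ Penalty parameter
\end{abstract}

\section{Introduction}
Let $f:\R^n\to\R$ and $h:\R^n\to\R^m$ be continuously differentiable, and consider the equality constrained problem
\begin{equation}\label{eq:nlp}
\begin{array}{cl}
\text{minimize} & f(x)\\[1mm]
\text{subject to} & h(x)=0,
\end{array}
\end{equation}
whose Lagrangian is $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$.

The Powell--Hestenes--Rockafellar (PHR) method \cite{Hes,Pow,Roc} adds to $L$ a multiple of $\|h(x)\|^2$. Its subproblems are smooth, and the standard results that keep its penalty parameter bounded assume a second-order sufficient condition \cite{ABMS,BM,FS}. Modified subgradient methods \cite{BIM,Gas} work instead with the sharp augmented Lagrangian
\[
\bar L_1(x;\lambda,r)=L(x,\lambda)+r\|h(x)\|,
\]
which is nonsmooth and has to be minimized globally.

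Romero, Fern\'andez and Torres \cite{RFT}, building on \cite{Fer}, connect the two families through the function
\[
\tilde L_{\lambda,r}(x,t)=L(x,\lambda)+\frac{r}{2t}\|h(x)\|^2+\frac r2\,t,\qquad t>0,
\]
extended by the value $f(x)$ when $t=0$ and $h(x)=0$, and by $+\infty$ at all remaining points. They propose one exact and two inexact algorithms. Their main result on the inexact algorithms, \cite[Theorem 4.1]{RFT}, is that the penalty parameters $r_k$ are bounded. The proof first establishes convergence of the multipliers. It then applies the local error estimate of Fern\'andez and Solodov \cite[Proposition 4.2]{FS} to a PHR subproblem with parameter $r_k/t_{k+1}$, and deduces that the infeasibility decreases superlinearly. We know of no other proof of this theorem.

Our purpose is to prove it without any of these three steps. We look only at the iterations in which $r_k$ is increased. In such an iteration the infeasibility has failed to drop, so $t_{k+1}$ is at most a constant times $\|h(x^{k+1})\|$. The subproblem then behaves like an exact penalty problem with parameter of order $r_k$, and for large $r_k$ its approximate stationarity is incompatible with linear independence of the constraint gradients.

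The last part of this reasoning is classical in the theory of exact penalties (see, e.g., \cite{DG}), and it ends with a standard normalization argument that is also used in \cite[Proposition 4.1]{RFT}. Two recent lines of work are close to it. Birgin, Ferreira, Haeser, Melo and Prudente \cite[Lemma 3.3]{BFHMP} observe, for a nonsmooth $\ell_1$ sharp Lagrangian, that the multiplier of a violated constraint is at least its penalty parameter in absolute value, and they deduce feasibility of limit points. Andreani, Haeser, Prado and Secchin \cite{AHPS}, followed by Kanzow and Kr\"uger \cite[Theorem 3.7]{KK}, bound the multipliers of the PHR method by first-order arguments. What we add is the observation that, for the algorithms of \cite{RFT}, a failed feasibility test turns an estimate of this kind into a bound on $r_k$ itself.

Section~\ref{sec:exact} treats the exact algorithm and is not used later. Section~\ref{sec:inexact} describes the inexact algorithms. The main theorem and its complete proof are in Section~\ref{sec:bound}, and Section~\ref{sec:concl} sums up. The algorithms are numbered as in \cite{RFT}.

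As for notation, inner products and norms are Euclidean, $\nabla h(x)$ is the $n\times m$ matrix with columns $\nabla h_i(x)$, and $h^k$ stands for $h(x^k)$. We say that LICQ holds at a point $x$, feasible or not, if the columns of $\nabla h(x)$ are linearly independent.

\section{Exact algorithm}\label{sec:exact}
Write $\tilde q(\lambda,r)$ for the infimum of $\tilde L_{\lambda,r}$ and $A(\lambda,r)$ for the set where it is attained. A \emph{dual solution} is a maximizer of $\tilde q$ over $\R^m\times(0,\infty)$.

\begin{algorithm}[exact subproblems]\label{alg:1}\leavevmode
\begin{description}
\item[Step 0.] Pick $\lambda^0\in\R^m$ and $r_0>0$, and start with $k=0$.
\item[Step 1.] Select $(x^{k+1},t_{k+1})\in A(\lambda^k,r_k)$. Stop if $t_{k+1}=0$.
\item[Step 2.] Put $\lambda^{k+1}=\lambda^k+r_kh^{k+1}/t_{k+1}$ and $r_{k+1}=2r_k$. Increase $k$ by one and return to Step 1.
\end{description}
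\end{algorithm}

The following is \cite[Theorem 2.2]{RFT}; see \cite{BIM} for an earlier finite termination result. Inequality \eqref{eq:fejer} below comes from the proof of \cite[Lemma 2.3]{RFT}. Our only contribution here is to note that it gives termination at once, so the two boundedness lemmas of \cite{RFT} can be skipped.

\begin{theorem}
If every set $A(\lambda,r)$ is nonempty and a dual solution exists, then Algorithm~\ref{alg:1} stops at some iteration $k$. At that iteration, $x^{k+1}$ solves \eqref{eq:nlp} and $(\lambda^k,r_k)$ is a dual solution.
\end{theorem}

\begin{proof}
For $t>0$ we have $\tilde L_{\lambda,r}(x,t)=\bar L_1(x;\lambda,r)+\frac{r}{2t}(t-\|h(x)\|)^2$. Together with the values for $t\le0$, this shows that the minimum over $t$ is $\bar L_1(x;\lambda,r)$, attained only at $t=\|h(x)\|$. Hence $t_{k+1}=\|h^{k+1}\|$ and, for all $(\lambda,r)$,
\begin{equation}\label{eq:subgrad}
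\tilde q(\lambda,r)\le\bar L_1(x^{k+1};\lambda,r)
=\tilde q(\lambda^k,r_k)+\langle\lambda-\lambda^k,h^{k+1}\rangle+(r-r_k)t_{k+1}.
\end{equation}
Suppose that the algorithm never stops. At a dual solution $(\lambda^*,r^*)$, \eqref{eq:subgrad} gives $\langle\lambda^k-\lambda^*,h^{k+1}/t_{k+1}\rangle\le r^*-r_k$. Since $h^{k+1}/t_{k+1}$ is a unit vector, expanding the square yields
\begin{equation}\label{eq:fejer}
\|\lambda^{k+1}-\lambda^*\|^2-\|\lambda^k-\lambda^*\|^2\le r_k(2r^*-r_k)\longrightarrow-\infty,
\end{equation}
which is impossible for the increments of a nonnegative sequence.

So $t_{k+1}=0$ and $h^{k+1}=0$ for some $k$. Then \eqref{eq:subgrad} says that $(\lambda^k,r_k)$ is a dual solution, and $f(x^{k+1})=\tilde q(\lambda^k,r_k)\le\tilde L_{\lambda^k,r_k}(x,0)=f(x)$ for every feasible $x$.
\end{proof}

\section{Inexact methods}\label{sec:inexact}
The inexact algorithms of \cite{RFT} keep $t$ positive by means of a barrier term with parameter $s>0$:
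\[
\hat L^s_{\lambda,r}(x,t)=\tilde L_{\lambda,r}(x,t)+\frac{r}{2t}s^2,\qquad t>0.
\]
Differentiation gives
\begin{align}
\nabla_x\hat L^s_{\lambda,r}(x,t)&=\nabla_xL(x,\lambda)+\frac rt\,\nabla h(x)h(x),\label{eq:dx}\\
\frac{\partial\hat L^s_{\lambda,r}}{\partial t}(x,t)&=\frac r2\left(1-\frac{\|h(x)\|^2+s^2}{t^2}\right).\label{eq:dt}
\end{align}

\subsection{Fixed smoothing parameter}
In the first method, $t$ is computed from the current iterate and held fixed during the subproblem.

\begin{algorithm}[$t$ fixed in the subproblem]\label{alg:2}\leavevmode
\begin{description}
\item[Step 0.] The data are a box $B=[\lambda_{\min},\lambda_{\max}]^m$, constants $\tau\in(0,1)$ and $\gamma>1$, tolerances $\varepsilon_k\searrow0$, and a bounded sequence of numbers $s_k>0$. Pick $x^0\in\R^n$, $\bar\lambda^0\in B$ and $t_0,r_0>0$, and start with $k=0$.
\item[Step 1.] Stop if a termination test is met.
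\item[Step 2.] Put $t_{k+1}=\sqrt{\|h^k\|^2+s_k^2}$ and compute $x^{k+1}$ with
\[
\|\nabla_x\hat L^{s_k}_{\bar\lambda^k,r_k}(x^{k+1},t_{k+1})\|\le\varepsilon_k.
\]
\item[Step 3.] Put $\lambda^{k+1}=\bar\lambda^k+r_kh^{k+1}/t_{k+1}$.
\item[Step 4.] Put $r_{k+1}=\gamma r_k$ if $\|h^{k+1}\|>\tau\|h^k\|$, and $r_{k+1}=r_k$ if not.
\item[Step 5.] Select $\bar\lambda^{k+1}\in B$. Increase $k$ by one and return to Step 1.
\end{description}
\end{algorithm}

\subsection{Variable smoothing parameter}
In the second method, $t$ is an unknown of the subproblem.

\begin{algorithm}[$t$ free in the subproblem]\label{alg:3}
Proceed as in Algorithm~\ref{alg:2}, with one change.
\begin{description}
\item[Step 2.] Compute $x^{k+1}\in\R^n$ and $t_{k+1}>0$ for which the gradient in $(x,t)$ satisfies
\[
\|\nabla\hat L^{s_k}_{\bar\lambda^k,r_k}(x^{k+1},t_{k+1})\|\le\varepsilon_k.
\]
\end{description}
\end{algorithm}

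A run that stops has only finitely many penalty parameters. We therefore consider infinite runs, and the form of the test in Step 1 plays no role.

\section{Boundedness of the penalty parameters}\label{sec:bound}
Theorem 4.1 of \cite{RFT} asserts that $\{r_k\}$ is bounded, for either inexact algorithm, when $f$ and $h$ are twice continuously differentiable, $s_k=O(\|h^k\|)$, $\varepsilon_k=o(\|h^k\|)$, and:
\begin{itemize}
\item[(H1)] $x^k\to\bar x$, and $\bar\lambda^{k+1}$ is the orthogonal projection of $\lambda^{k+1}$ onto $B$;
\item[(H2)] $h(\bar x)=0$;
\item[(H3)] LICQ holds at $\bar x$;
\item[(H4)] $\bar x$ has a Lagrange multiplier $\bar\lambda$ for which the second-order sufficient condition holds;
\item[(H5)] $\bar\lambda\in B$.
\end{itemize}
Under (H1) and (H3), the sequence $\{x^k\}$ is bounded and LICQ holds at its only limit point. That result is therefore a special case of the next one.

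\begin{theorem}\label{thm:main}
Let $\{x^k\}$ be generated by Algorithm~\ref{alg:2} or Algorithm~\ref{alg:3} with $s_k=O(\|h^k\|)$. If $\{x^k\}$ is bounded and LICQ holds at each of its limit points, then $\{r_k\}$ is bounded.
\end{theorem}

\begin{proof}
Choose $c$ and $k_0$ so that $s_k\le c\|h^k\|$ and $\varepsilon_k\le r_0/4$ for $k\ge k_0$. For these $k$,
\begin{equation}\label{eq:t}
t_{k+1}\le C\max\{\|h^k\|,\|h^{k+1}\|\},\qquad C=\sqrt{2(1+c^2)}.
\end{equation}
Indeed, in Algorithm~\ref{alg:2} we have $t_{k+1}^2=\|h^k\|^2+s_k^2$. In Algorithm~\ref{alg:3} the derivative \eqref{eq:dt} at the new point is at most $\varepsilon_k\le r_k/4$, which gives $t_{k+1}^2\le2(\|h^{k+1}\|^2+s_k^2)$.

Let $\K$ be the set of iterations $k\ge k_0$ in which $r_k$ is increased, that is, $\|h^{k+1}\|>\tau\|h^k\|$. For $k\in\K$ the unit vector $u^k=h^{k+1}/\|h^{k+1}\|$ is defined, and \eqref{eq:t} gives $t_{k+1}\le(C/\tau)\|h^{k+1}\|$. Hence, by Step 2, \eqref{eq:dx} and the triangle inequality,
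\begin{equation}\label{eq:key}
\frac{\tau r_k}{C}\,\|\nabla h(x^{k+1})u^k\|
\le\frac{r_k}{t_{k+1}}\|\nabla h(x^{k+1})h^{k+1}\|
\le\varepsilon_k+\|\nabla_xL(x^{k+1},\bar\lambda^k)\|\le M,
\end{equation}
where $M$ is independent of $k$ because $\{x^k\}$ and $B$ are bounded.

If $\{r_k\}$ were unbounded, $\K$ would be infinite and $r_k\to\infty$. By \eqref{eq:key}, a limit point $(\bar x,u)$ of the bounded sequence $\{(x^{k+1},u^k)\}_{k\in\K}$ would then satisfy $\nabla h(\bar x)u=0$ with $\|u\|=1$, contradicting LICQ.
\end{proof}

This completes the proof of the main result. The remainder of the section contains complements.

\begin{remark}\label{rem:PL}
LICQ was used only in the last sentence of the proof. Suppose instead that, for some $\sigma>0$ and after enlarging $k_0$ if necessary,
\begin{equation}\label{eq:PL}
\|\nabla h(x)h(x)\|\ge\sigma\|h(x)\|
\end{equation}
at $x=x^{k+1}$ for all $k\ge k_0$. Then \eqref{eq:key} gives $r_k\le CM/(\tau\sigma)$ for $k\in\K$, and we obtain the explicit bound
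\[
\sup_k r_k\le\max\left\{r_{k_0},\ \frac{\gamma CM}{\tau\sigma}\right\}.
\]
This applies when $\{x^k\}$ converges to a feasible point near which \eqref{eq:PL} holds. The latter condition is the Polyak--\L ojasiewicz constraint qualification of \cite{AHPS,KK}. It allows dependent gradients; for instance, every consistent system of affine constraints satisfies it.
\end{remark}

The proof in \cite{RFT} shows along the way that the multipliers converge and that the infeasibility decreases superlinearly. These facts are not part of the theorem, but they too can be obtained by first-order arguments.

\begin{proposition}
Assume \textup{(H1)}, \textup{(H3)} and $s_k=O(\|h^k\|)$, and suppose that $\nabla_xL(\bar x,\bar\lambda)=0$ for some $\bar\lambda\in B$. Then $\lambda^k\to\bar\lambda$, $\bar\lambda^k\to\bar\lambda$ and $\|h^{k+1}\|=o(\|h^k\|)$.
\end{proposition}

\begin{proof}
Steps 2 and 3 give $\nabla_xL(x^k,\lambda^k)\to0$, and continuity gives $\nabla_xL(x^k,\bar\lambda)\to0$. Subtracting, we get $\nabla h(x^k)(\lambda^k-\bar\lambda)\to0$. By (H3), the smallest singular value of $\nabla h(x^k)$ has a positive limit, so $\lambda^k\to\bar\lambda$. Projecting onto $B$ yields $\bar\lambda^k\to\bar\lambda$. Finally, Step 3, \eqref{eq:t} and $r_k\ge r_0$ give
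\[
\|h^{k+1}\|=\frac{t_{k+1}}{r_k}\|\lambda^{k+1}-\bar\lambda^k\|\le\delta_k\left(\|h^k\|+\|h^{k+1}\|\right)
\]
for large $k$, where $\delta_k=C\|\lambda^{k+1}-\bar\lambda^k\|/r_0\to0$. Thus $\|h^{k+1}\|\le\frac{\delta_k}{1-\delta_k}\|h^k\|$ eventually.
\end{proof}

Neither the condition on $s_k$ nor the constraint qualification can simply be deleted from Theorem~\ref{thm:main}.

\begin{example}
Let $n=m=1$, $f(x)=x$ and $h(x)=x^p$ with $p\in\{1,2\}$. Run either algorithm without a termination test, with $x^0=1$, $r_0=2$, $\bar\lambda^k\equiv0$ and $0<s_k\le1$. Minimize each subproblem exactly. This is possible because, after eliminating $t$ in the case of Algorithm~\ref{alg:3}, the objective is coercive in $x$. Then $t_{k+1}^2$ equals $|h^k|^2+s_k^2$ or $|h^{k+1}|^2+s_k^2$, and \eqref{eq:dx} gives
\begin{equation}\label{eq:ex}
t_{k+1}=p\,r_k|x^{k+1}|^{2p-1}.
\end{equation}
In particular $x^{k+1}\ne0$. Also $|x^k|\le1$ for all $k$, since $|x^k|\le1<|x^{k+1}|$ would give $t_{k+1}\le\sqrt2\,|x^{k+1}|^p$, contrary to \eqref{eq:ex}. If $\{r_k\}$ were bounded, Step 4 would force $x^k\to0$ and $|h^{k+1}|\le t_{k+1}$ for large $k$. This is impossible in each of the following cases.
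\begin{itemize}
\item[(a)] Take $p=1$ and $s_k=1$. LICQ holds everywhere, but \eqref{eq:ex} gives $r_k|x^{k+1}|\ge1$.
\item[(b)] Take $p=2$ and $s_k=|h^k|$. The condition on $s_k$ holds, but \eqref{eq:ex} and $|h^{k+1}|\le t_{k+1}$ give $2r_k|x^{k+1}|\ge1$.
\end{itemize}
\end{example}

\section{Conclusions}\label{sec:concl}
The penalty parameters of the inexact methods of \cite{RFT} are bounded for a first-order reason. Whenever the feasibility test fails, the smoothing parameter is dominated by the new infeasibility, and approximate stationarity then limits the size of $r_k$. The argument needs no second derivatives, no convergence of the multipliers, no local error estimate and no rate for the tolerances. It remains valid for any choice of $\bar\lambda^k$ in the safeguarding box, even when the box contains no Lagrange multiplier.

\end{document}
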